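# Optimal Sample Complexity of Certifying Almost-Sure Reachability in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *ranking supermartingale (RSM)* proves that a fixed policy in a *Markov decision process (MDP)* reaches a target almost surely. Akshay, Bansal, and Mahla (2026) showed that an RSM can be learned from samples when all nonzero transition probabilities are at least a known $p_{\min}$. Their sample bound is exponential in the largest distance $D$ to the target, and they asked whether this is necessary. We show that the right dependence on $D$ is *logarithmic*. With $n$ non-target states, $O(n\log(D/\delta)/p_{\min})$ samples suffice for confidence $1-\delta$. This is optimal up to a constant factor for every $D\ge2$ at fixed confidence, and at every confidence once $D\ge 1+\log_2 n$. We also consider RSMs that bound the expected hitting time to within a factor $\kappa$. For every $\kappa>1$, their sample complexity is $\Theta\big(n(1+n/\log\kappa)^2\log(n/\delta)/p_{\min}\big)$. Both lower bounds hold for adaptive learners that are promised that a certificate exists.

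## 1 Introduction

The environment of a controller is often available only through a simulator, which takes a state and an action and returns a random successor. Suppose the policy is fixed and we want evidence that it reaches a target set with probability one. The usual evidence is an RSM, a nonnegative function on states whose expected value drops at every step outside the target. The expectation involves the unknown transition probabilities. How many samples does it take to produce a function that satisfies all of these inequalities on the true system?

Akshay, Bansal, and Mahla (2026), henceforth ABM, introduced this problem. They proved that no budget depending only on the size of the MDP and the confidence can suffice. Their main theorem (Theorem 8) assumes a lower bound $p=p_{\min}$ on nonzero transition probabilities. It learns an RSM from a number of samples polynomial in
$$|S|,\qquad |A|,\qquad D\,(2/p)^{D},\qquad \log(1/\delta),$$
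where $S$ and $A$ are the state and action sets and $D$ is the largest graph distance to the target. They leave open whether the exponential dependence on $D$ can be avoided.

Their certificate is the expected hitting time of the learned model. It can be exponentially large while its expected decrease is only one, so tiny estimation errors can invalidate it. We use certificates that stay valid under multiplicative errors in the transition probabilities, and this removes the exponential.

Most of the work lies in proving that the resulting rates are optimal. The learner knows in advance that the target is reached almost surely, so it need not observe a route there and may guess. We construct chains in which every valid RSM encodes hidden information, and we bound the cost of acquiring that information.

**Our Results.** Let $n$ be the number of non-target states, and let $p,\delta\le1/4$.

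1. **The dependence on $D$ is logarithmic.** An RSM can be learned from $n+\frac np\ln\frac{eD}{\delta}$ samples, and $\Omega(\frac np\ln D)$ are necessary for every $2\le D\le n$. For $D\ge1+\log_2n$, the complexity is $\Theta(\frac np\ln\frac D\delta)$ in all four parameters (Theorem 3).
2. **No parameter has to be known.** Given $p$, the learner never returns an invalid certificate. Given neither $p$ nor $D$, it stops after the same number of samples and errs with probability at most $\delta$ (Theorem 1).
3. **The optimal rate for hitting-time certificates.** Learning an RSM within a factor $\kappa$ of the true expected hitting time takes $\Theta\big(\frac np(1+\frac n{\ln\kappa})^2\ln\frac n\delta\big)$ samples. For $\kappa=1+\epsilon\le2$, this is $\Theta\big(\frac{n^3}{p\epsilon^2}\ln\frac n\delta\big)$ (Theorem 4).
4. **Where exponential cost remains.** The hitting time of the empirical model can need $\Omega(p^{1-2D})$ samples to become valid, so a different certificate is required. If the simulator can only be stepped or reset, every learner needs exponentially many samples in $n$, even for $D=2$ (Section 5).

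**Related Work.** RSMs descend from Foster's (1953) drift criterion and are a standard tool for probabilistic programs (Chakarov and Sankaranarayanan 2013). Distance to the target is a classical witness of qualitative reachability. It appears in the variant rule of McIver and Morgan (2005) and in the certificates of Chatterjee et al. (2025) for known MDPs. Our first certificate is an exponential rescaling of such a distance, a familiar device in drift arguments. The use of $p_{\min}$ to discover graph structure comes from statistical model checking (Daca et al. 2016; Ashok, Křetínský, and Weininger 2019).

Our second upper bound combines two known tools. One is the worst-case value over an interval model (Givan, Leach, and Dean 2000; Iyengar 2005; see Kueffner et al. 2026 for recent statistical work). The other is stability under entrywise multiplicative perturbations (O'Cinneide 1993; Solan 2003; Chatterjee 2012), whose use in learning is surveyed by Pérez (2021). Bazille et al. (2020) give PAC bounds for properties of learned chains. Tarbouriech et al. (2021) give bounds for stochastic shortest paths that are polynomial in the largest value, which here may be exponential in $D$. Those guarantees concern values or policies, and do not make the estimate an RSM for the true model. To our knowledge, ABM's theorem is the best previous guarantee stated for the present problem, and no matching upper and lower bounds were known.

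## 2 Preliminaries

Fix a finite MDP, a deterministic memoryless policy $\pi$, and a target set $T\subseteq S$. Let $Q=S\setminus T$ and $n=|Q|$. We merge $T$ into one absorbing state $\top$, and write $P(s,t)$ for the probability of moving from $s\in Q$ to $t$ under $\pi(s)$. Our certificates vanish at $\top$, so they extend to $S$ by taking the value $0$ on $T$.

Let $\mathrm{Dist}(s)$ be the length of a shortest path of positive probability from $s$ to $\top$. Let $h_P(s)$ be the expected time to reach $\top$ from $s$. It is finite at all states exactly when $\mathrm{Dist}$ is.

**Definition 1 (RSM).** A function $V:Q\cup\{\top\}\to[0,\infty)$ is an *$\varepsilon$-RSM* for $P$ if
$$V(s)\ \ge\ \varepsilon+\sum_tP(s,t)V(t)\qquad\text{for all }s\in Q.$$
It is an *RSM* if this holds for some $\varepsilon>0$. For $\kappa\in(1,\infty]$, it is *$\kappa$-tight* if it is a $1$-RSM and $V\le\kappa h_P$ on $Q$.

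Let $P_Q$ be the restriction of $P$ to $Q\times Q$. A $1$-RSM satisfies $V\ge\mathbf 1+P_QV$ on $Q$, and iterating gives
$$V\ \ge\ \sum_{j\ge0}P_Q^j\mathbf 1\ =\ h_P. \tag{1}$$
Thus an RSM proves almost-sure reachability, and a $\kappa$-tight one also gives the hitting time to within a factor $\kappa$. At the accuracy used in ABM's main theorem, their certificate has expected decrease in $[\frac12,\frac32]$, so twice that certificate is $3$-tight.

A *query* chooses $s\in Q$ and receives an independent sample from $P(s,\cdot)$. This is the access described in ABM's introduction and needed by their model-learning lemma. They also mention simulators that can only be stepped or reset. Proposition 2 shows that their main theorem cannot hold with that weaker access.

**Definition 2 (Sample complexity).** Let $\mathcal M(n,D,p)$ be the set of chains with $n$ non-target states, all nonzero probabilities at least $p$, and $\mathrm{Dist}\le D$ everywhere. A *learner with budget $N$* is a randomized adaptive algorithm that makes at most $N$ queries, whatever the answers, and outputs a function $V$.

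- $N^*(n,D,p,\delta)$ is the least budget with which some learner outputs an RSM with probability at least $1-\delta$ on every chain in $\mathcal M(n,D,p)$.
- $N^*_\kappa(n,p,\delta)$ is the corresponding budget for a $\kappa$-tight RSM on $\mathcal M(n,n,p)$.

Finite distances are at most $n$, so the second quantity places no restriction on $D$.

## 3 Lower Bounds for Learning RSMs

In this section $2\le D\le n$ and $0<p,\delta\le1/4$. Any state not used by a construction moves to $\top$ with probability one.

### 3.1 Hiding a Path

The factor $\ln D$ arises because some edge on a long path is slow to appear in the samples. For this to be costly, the learner must not know where that edge starts. We therefore hide the path in a random tree.

A *block* is a set $B$ of $m$ states with a known root $r$. Every state of $B$ owns a left and a right *slot*. The *items* are the elements of $(B\setminus\{r\})\cup\{\top\}$. A *configuration* places the items in distinct slots so that they form a tree rooted at $r$, where the parent of an item is the owner of its slot. The path $r=u_0,u_1,\dots,u_\ell=\top$ is the *spine*.

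From a state of $B$, the chain moves to each child with probability $p$, and to $r$ with the remaining probability, which is at least $1/2$. All nonzero probabilities are at least $p$. Every state has a path to $\top$ within the block, so $\mathrm{Dist}\le m$.

**Lemma 1.** *Let $V$ be an RSM and put $g(u)=V(r)-V(u)$. Then the spine is the list of those $u\in B\cup\{\top\}$ with $g(u)\ge0$, in increasing order of $g$.*

*Proof.* The decrease condition at $u\in B$ gives
$$g(u)<p\sum_{c\text{ child of }u}g(c).$$
By induction from the leaves, $g<0$ off the spine. Hence $g(u_j)<p\,g(u_{j+1})$ along the spine. Since $g(u_0)=0$, we get $0=g(u_0)<g(u_1)<\dots<g(u_\ell)$. ∎

**Lemma 2.** *Let $L,K$ be positive integers with $LK\le m/2$. In a uniformly random configuration, the following holds with probability at least $1-L/\sqrt K$. The $L$-th ancestor of $\top$ exists, differs from $r$, and has at most $m/2$ states of $B$ in its subtree.*

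*Proof.* We peel the spine starting from $\top$, and count. Let $C_j$ be the $j$-th Catalan number. Without its labels, a configuration is a binary tree on $m$ vertices with one marked empty slot. There are $(m+1)C_m=\binom{2m}m$ such shapes. Each has $(m-1)!$ labelings, so the shape is uniform.

The *first piece* consists of the parent of $\top$ and the subtree in its other slot. There are $2C_{k-1}$ possible pieces with $k$ states. If $k<m$, we may delete the piece and move $\top$ into the vacated slot. This is a bijection between the shapes with that first piece and all shapes of size $m-k$. Repeating the operation defines further pieces.

Put $a_k=4^{-k}\binom{2k}k$ and $f_k=2C_{k-1}4^{-k}$. Then $f_k=a_{k-1}-a_k$, $a_0=1$, and $a_k\le1/\sqrt k$. If $k_1+\dots+k_L<m$, the first $L$ pieces have sizes $k_1,\dots,k_L$ with probability
$$f_{k_1}\cdots f_{k_L}\,\frac{a_{m-k_1-\dots-k_L}}{a_m}\ \ge\ f_{k_1}\cdots f_{k_L}.$$
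Summing over $1\le k_i\le K$ gives at least $(1-a_K)^L\ge1-L/\sqrt K$. These $L$ pieces make up the subtree of the $L$-th ancestor. ∎

**Lemma 3.** *There is an absolute constant $D_0$ such that $N^*(n,D,p,\delta)\ge\dfrac{n\ln D}{4096\,p}$ for all $D\ge D_0$.*

*Proof.* We find a spine edge that is slow to appear, and show that its starting point remains uniform even when the rest of the chain is revealed.

Let $m=D$. Take $b=\lfloor n/m\rfloor$ blocks with independent uniform configurations, each with its own copy of the item $\top$. Consider a successful learner with budget $N$. Some block $B$ receives at most $N/b$ queries in expectation. Put $J=\lfloor 8N/b\rfloor$. By Markov's inequality, $B$ receives more than $J$ queries with probability at most $1/8$.

*Generating the answers.* Give each item an infinite sequence of independent coins with heads probability $2p$, independent of the configurations. A query at $u$ *probes* one of the two slots of $u$, chosen by a fair bit. The $j$-th probe of a slot returns its occupant if there is one and the occupant's $j$-th coin is heads. Otherwise it returns the root of the block. This produces the correct law of answers.

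*A slow edge.* Let $t=\lfloor\ln m/(32p)\rfloor$. Call an item *late* if its first $t$ coins are tails. This has probability $(1-2p)^t\ge e^{-4pt}\ge m^{-1/8}$. Let $v$ be the first late item on the walk from $\top$ up the spine of $B$, counting $\top$ itself. Call $B$ *good* if $v$ exists and its subtree contains at most $m/2$ states of $B$.

Apply Lemma 2 with $L=\lceil m^{1/4}\rceil$ and $K=\lfloor m/(2L)\rfloor$. The probability that $B$ is not good is at most
$$L/\sqrt K+(1-m^{-1/8})^{L}=O(m^{-1/8}).$$
Choose $D_0\ge16$ so that this is at most $1/8$ for all $m\ge D_0$.

*Its slot is uniform.* Condition on $B$ being good and on the following data:

- all coins, all fair bits, and the learner's randomness;
- the configurations of the other blocks;
- the identity of $v$ and the slots of all other items of $B$.

Only the slot $z$ of $v$ is undetermined. Detach the subtree of $v$, and let $F$ be the set of empty slots in the remaining tree. That tree has at least $m/2$ vertices, so $|F|>m/2$.

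The valid placements of $v$ are exactly the slots in $F$, and they give configurations of equal prior probability. Each placement also gives the same first late item $v$ with the same subtree. Indeed, coins belong to items, and the walk from $\top$ to $v$ stays inside that subtree. Hence $z$ is conditionally uniform on $F$.

*The learner rarely finds it.* Consider the reference run in which every slot of $F$ is empty. The conditioned data determine this run and its output $V^0$. Let $H\subseteq F$ be the set of slots probed more than $t$ times during its first $J$ queries to $B$. Then $|H|\le J/(t+1)$.

Suppose that $z\notin H$ and that the real run makes at most $J$ queries to $B$. Since $v$ is late, the two runs coincide, and the output is $V^0$. By Lemma 1, if $V^0$ is an RSM then it determines the parent of $v$. So $V^0$ is an RSM for at most two values of $z$. Altogether,
$$\frac34\ \le\ \Pr[\text{success}]\ \le\ \frac18+\frac18+\frac{J/(t+1)+2}{m/2}.$$
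Thus $J/(t+1)\ge m/4-2\ge m/8$. Since $bm\ge n/2$,
$$N\ \ge\ \frac{bJ}8\ \ge\ \frac{bm(t+1)}{64}\ \ge\ \frac{n\ln m}{4096\,p}.\qquad∎$$

### 3.2 Hiding an Exit

Two simpler constructions handle small $D$ and small $\delta$. A *hidden pair* consists of two states, one of which is secretly the exit $x$. The state $x$ moves to $\top$ with probability $p$, and otherwise to its partner. The partner always moves to $x$. Both distances are at most $2$, and every RSM is strictly smaller at $x$ than at its partner.

**Lemma 4.** $N^*(n,D,p,\delta)\ge n/(192\,p)$.

*Proof.* Take $b=\lfloor n/2\rfloor\ge n/3$ hidden pairs with independent uniform exits, and a successful learner with budget $N$. As before, some pair receives more than $J=\lfloor8N/b\rfloor$ queries with probability at most $1/8$. The probability that one of its first $J$ queries returns $\top$ is at most $pJ$.

Outside these two events, the run agrees with a reference run in which this pair has no exit. The reference output is independent of the choice of exit, so it orders the pair correctly with probability at most $1/2$. Hence $3/4\le1/8+pJ+1/2$, and $N\ge bJ/8\ge b/(64p)$. ∎

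**Lemma 5.** *Let $\Delta=\lfloor1/(2p)\rfloor\ge2$ and $m=\min\{n,\Delta^{D-1}\}$. Then $N^*(n,D,p,\delta)\ge\dfrac{m\ln(1/\delta)}{8p}$.*

*Proof.* We hide one exit in a generalized de Bruijn graph. Let $\bar P$ be the chain on $\mathbb Z_m$ that moves from $j$ to $\Delta j+U$, with $U$ uniform on $\{0,\dots,\Delta-1\}$. Its nonzero probabilities are at least $2p$, and every state can reach every other in $D-1$ steps.

Obtain $P_i$ by scaling row $i$ by $1-p$ and sending the remaining probability $p$ to $\top$. Then $P_i\in\mathcal M(n,D,p)$. Every $j\ne i$ has all its successors in $\mathbb Z_m$. Therefore $i$ is the unique minimizer on $\mathbb Z_m$ of any RSM for $P_i$.

For a successful learner with budget $N$, let $\hat\imath$ be the first minimizer of its output, and let $N_i$ count its queries at $i$. A transcript possible under $\bar P$ is exactly $(1-p)^{N_i}$ times as likely under $P_i$. By convexity,
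$$m\delta\ \ge\ \sum_i\Pr_{P_i}[\hat\imath\ne i]\ \ge\ \mathbb E_{\bar P}\sum_{i\ne\hat\imath}(1-p)^{N_i}\ \ge\ (m-1)(1-p)^{N/(m-1)}.$$
The claim follows from $m-1\ge m/2$, $\;1-p\ge e^{-2p}$, and $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. ∎

### 3.3 Tight Certificates

A tight certificate must leave enough slack at each state to be valid, and these slacks multiply along a path. We exploit this on the *combination lock*, a standard hard example for exploration (see Kakade 2003).

Its non-target states are $0,\dots,n-1$, and $\top=n$. State $i$ moves to $i+1$ with probability $q_i$, and otherwise to $0$. For any $V$, put $g(i)=V(0)-V(i)$. The expected decrease of $V$ at $i$ is
$$q_i\,g(i+1)-g(i). \tag{2}$$
Setting (2) equal to $1$ at every state gives
$$h(0)=\sum_{j=0}^{n-1}\ \prod_{i=j}^{n-1}q_i^{-1}. \tag{3}$$

Let $1<\kappa\le2^{n/12}$, and define $\gamma\in(0,1]$ by $1+\gamma=\kappa^{12/n}$. For $X\subseteq\{0,\dots,n-1\}$, let $P_X$ be the lock with $q_i=(1+\gamma)p$ for $i\in X$ and $q_i=p$ otherwise. Then $P_X\in\mathcal M(n,n,p)$. From any output $V$, form the set
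$$\hat X=\{i:\ 1+g(i)>p\,g(i+1)\}.$$

**Lemma 6.** *If $V$ is $\kappa$-tight for $P_X$, then $\hat X\subseteq X$ and $|X\setminus\hat X|\le n/6$.*

*Proof.* By (2) and $g(0)=0$, we have $g(i)>0$ for $i\ge1$, and
$$\tilde q_i:=\frac{1+g(i)}{g(i+1)}\le q_i .$$
Since $\hat X=\{i:\tilde q_i>p\}$, the inclusion follows.

Put $W=\prod_iq_i^{-1}$ and $\Pi=\prod_i(q_i/\tilde q_i)$. All $q_i$ are at most $1/2$, so (3) gives $h(0)\le2W$. Unroll the definition of $\tilde q_i$ and compare with (3) term by term, keeping the gain only in the term $j=0$:
$$\kappa h(0)\ \ge\ V(0)\ \ge\ g(n)=\sum_{j=0}^{n-1}\prod_{i=j}^{n-1}\tilde q_i^{-1}\ \ge\ h(0)+W(\Pi-1).$$
Hence $\Pi\le2\kappa-1\le\kappa^2=(1+\gamma)^{n/6}$. Every factor of $\Pi$ is at least $1$, and each $i\in X\setminus\hat X$ contributes at least $1+\gamma$. ∎

**Lemma 7.** *There is an absolute constant $c>0$ such that, for $1<\kappa\le2^{n/12}$,*
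$$N^*_\kappa(n,p,\delta)\ \ge\ c\,\frac{n^3}{p\ln^2\kappa}\,\ln\frac n\delta .$$

*Proof.* We use the change-of-measure method for bandits (Kaufmann, Cappé, and Garivier 2016), averaged over many pairs of instances as in Gerchinovitz, Ménard, and Stoltz (2020).

Fix a successful learner with budget $N$. Let $\mathbb P_X$ be the law of its transcript and output on $P_X$, and let $N_i$ count its queries at $i$. For each of the $n2^{n-1}$ pairs $(X,i)$ with $i\in X$, define the event
$$E_{X,i}=\{i\in\hat X\subseteq X\}.$$
Let $\alpha$ and $\beta$ be the averages over these pairs of $\mathbb P_X(E_{X,i})$ and $\mathbb P_{X\setminus\{i\}}(E_{X,i})$, respectively. By Lemma 6,
$$\alpha\ \ge\ \frac{1-\delta}{n2^{n-1}}\sum_X\Big(|X|-\frac n6\Big)=\frac23(1-\delta)\ \ge\ \frac12 .$$
For fixed $Y$ and $i\notin Y$, the event $E_{Y\cup\{i\},i}$ says that $\hat X\setminus Y=\{i\}$. These events are disjoint as $i$ varies, and each is a failure on $P_Y$. Therefore
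$$\beta\ \le\ \frac{2^n\delta}{n2^{n-1}}=\frac{2\delta}n=:\beta_0\ \le\ \frac14 .$$

Write $\mathrm{kl}$ for the binary relative entropy. Data processing, the chain rule, and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
$$\mathrm{kl}\big(\mathbb P_X(E_{X,i}),\,\mathbb P_{X\setminus\{i\}}(E_{X,i})\big)\ \le\ \mathbb E_X[N_i]\;\mathrm{kl}\big((1+\gamma)p,\,p\big)\ \le\ \tfrac43\gamma^2p\;\mathbb E_X[N_i].$$
The average of $\mathbb E_X[N_i]$ over the pairs is at most $2N/n$. By joint convexity and monotonicity of $\mathrm{kl}$,
$$\frac{8\gamma^2pN}{3n}\ \ge\ \mathrm{kl}(\alpha,\beta)\ \ge\ \mathrm{kl}(\tfrac12,\beta_0)=\frac12\ln\frac1{4\beta_0(1-\beta_0)}\ \ge\ \frac1{10}\ln\frac1{\beta_0}.$$
The last step holds because $4x^{4/5}(1-x)$ increases on $(0,\frac14]$ and is below $1$ at $x=\frac14$. Finally, $\gamma\le2\ln(1+\gamma)=24\ln\kappa/n$ and $\ln(1/\beta_0)\ge\frac12\ln(n/\delta)$. ∎

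## 4 Learning RSMs at the Optimal Rate

We now give two learners that meet these lower bounds. The first uses only the set of observed transitions. The second also uses their frequencies.

### 4.1 The Distance Certificate

**Lemma 8.** *Let $0<\theta\le1/2$. Let $G$ be a directed graph on $Q\cup\{\top\}$ whose edges all have probability at least $2\theta$ under $P$. Suppose every state $s$ has finite distance $d(s)$ to $\top$ in $G$. Then*
$$V_{G,\theta}(s)=\theta^{-n}\big(1-\theta^{d(s)}\big)$$
*is a $1$-RSM for $P$.*

*Proof.* The function is nonnegative. Each $s\in Q$ has an edge of $G$ to a state at distance $d(s)-1$. Hence $\sum_tP(s,t)\theta^{d(t)}\ge2\theta^{d(s)}$, and the expected decrease at $s$ is at least $\theta^{-n}\theta^{d(s)}\ge1$. ∎

The lemma needs no information about transitions outside $G$, so a state can be left alone once it has a known route to the target.

**The learner.** Start with an edgeless graph $G$. In each round, list the states that have no path to $\top$ in $G$, query each of them once, and add the observed transitions to $G$. When no such state remains, say after $K$ rounds, output $V_{G,\theta}$ with
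$$\theta=\frac p2\ \text{ if a lower bound $p$ on nonzero probabilities is given},\qquad \theta=\frac{\delta}{4n(n+1)K^2}\ \text{ otherwise}.$$

**Theorem 1.** *Let $P$ be any chain and let $\delta\in(0,1)$.*

*(i) Given a correct lower bound $p$, the learner outputs only $1$-RSMs. Without one, the probability that it outputs a function that is not a $1$-RSM is at most $\delta$.*

*(ii) Suppose each state has a path to $\top$ with at most $D$ edges, each of probability at least $p$. Other transitions may be arbitrarily rare. Then the expected number of queries is at most $n+\frac np\ln(eD)$. With probability at least $1-\delta$, the number of queries is at most $n+\frac np\ln\frac{eD}\delta$.*

*Proof.* Draw independent samples $X_{s,k}\sim P(s,\cdot)$ in advance, and use $X_{s,k}$ to answer a query at $s$ in round $k$.

(i) The first claim is Lemma 8. For the second, there are $n+1$ possible successors, so
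$$\Pr\Big[P(s,X_{s,k})<\frac{\delta}{2n(n+1)k^2}\Big]\ \le\ \frac\delta{2nk^2}.$$
The sum over all $s$ and $k$ is less than $\delta$. Outside these events, every edge seen in the first $K$ rounds has probability at least $2\theta$, whatever the value of $K$. Lemma 8 then applies.

(ii) Let $\tau_s$ count the queries at $s$, and let $s=v_0,\dots,v_\ell=\top$ be a path as in the hypothesis. Suppose that for every $j<\ell$, the state $v_{j+1}$ occurs among $X_{v_j,1},\dots,X_{v_j,k}$. After round $k$, each $v_j$ either has a path to $\top$ in $G$, or was queried $k$ times and so has an edge to $v_{j+1}$. By backward induction, $s$ has a path to $\top$. Therefore
$$\Pr[\tau_s>k]\le D(1-p)^k\le De^{-pk}.$$

Put $Z_s=\big(p(\tau_s-1)-\ln D\big)_+$. Then $\Pr[Z_s>z]\le e^{-z}$ for $z\ge0$. With $\bar Z=\frac1n\sum_sZ_s$, we have
$$\sum_s\tau_s\ \le\ n+\frac np(\ln D+\bar Z).$$
The $Z_s$ are dependent, but convexity still gives, for every $a\ge0$,
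$$\mathbb E(\bar Z-a)_+\ \le\ \frac1n\sum_s\mathbb E(Z_s-a)_+\ \le\ e^{-a}.$$
Taking $a=0$ bounds the expectation. Taking $a=\ln(1/\delta)$ and applying Markov's inequality gives $\Pr[\bar Z>a+1]\le\delta$. ∎

This is consistent with ABM's impossibility theorem, which concerns budgets fixed without knowledge of $p$. The learner above chooses its stopping time from the data.

### 4.2 The Robust Hitting-Time Certificate

The distance certificate can greatly overestimate $h_P$. To obtain a tight one, we take the largest hitting time among all models close to the empirical one. We need the following form of the classical multiplicative perturbation bound, and include a short proof.

**Lemma 9.** *If $h_P$ is finite and $\rho^{-1}P\le P'\le\rho P$ entrywise, then $h_{P'}\le\rho^{2n}h_P$.*

*Proof.* We change one row at a time and lose a factor of at most $\rho^2$ each time. All intermediate chains have the same support, so their hitting times are finite.

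Suppose row $s$ is being changed. Starting from $x$, let $a_x$ be the expected time to reach $\{s,\top\}$, and let $b_x$ be the probability of reaching $\top$ before $s$. In particular $a_s=b_s=0$. Neither quantity depends on row $s$. If that row is $\mu$, then
$$h(s)=\frac{1+\sum_x\mu(x)a_x}{\sum_x\mu(x)b_x},\qquad h(x)=a_x+(1-b_x)h(s).$$
Changing each entry of $\mu$ by a factor in $[\rho^{-1},\rho]$ multiplies $h(s)$, and hence each $h(x)$, by at most $\rho^2$. ∎

Given a chain $\hat P$ and $\rho\ge1$, let $\mathcal U_s$ be the polytope of distributions $\mu$ with $\rho^{-1}\hat P(s,\cdot)\le\mu\le\rho\hat P(s,\cdot)$. Consider the program
$$\min\sum_{s\in Q}V(s)\quad\text{subject to}\quad V\ge0,\quad V(\top)=0,\quad V(s)\ge1+\max_{\mu\in\mathcal U_s}\mu\cdot V\ \ (s\in Q). \tag{4}$$
Replacing each inner maximum by its dual turns (4) into a linear program of polynomial size.

**Theorem 2.** *Suppose $h_P$ is finite and $\rho^{-1}P\le\hat P\le\rho P$. Then (4) has a unique optimum, and this optimum is a $\rho^{4n}$-tight RSM for $P$.*

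*Proof.* We identify the optimum as the hitting time of one chain in $\mathcal U=\prod_s\mathcal U_s$. All chains in $\mathcal U$ have the support of $P$, so hitting times are finite and continuous on this compact set. Choose $P^*\in\mathcal U$ maximizing $\sum_sh_{P^*}(s)$, and let $V=h_{P^*}$.

Suppose $V(s)<1+\mu\cdot V$ for some $s$ and some $\mu\in\mathcal U_s$. Replace row $s$ of $P^*$ by $\mu$, and call the result $P'$. Then $(I-P'_Q)V\le\mathbf 1$, strictly at $s$. Since $(I-P'_Q)^{-1}\ge I$ entrywise, we get $V\le h_{P'}$, strictly at $s$. This contradicts maximality, so $V$ is feasible.

Every feasible function is a $1$-RSM for $P^*$, and hence dominates $V$ by (1). Thus $V$ is the unique optimum. Since $P\in\mathcal U$, it is a $1$-RSM for $P$. Finally, $\rho^{-2}P\le P^*\le\rho^2P$, so Lemma 9 gives $V\le\rho^{4n}h_P$. ∎

### 4.3 Matching the Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $2\le D\le n$ and $0<p,\delta\le1/4$, with $\Delta=\lfloor1/(2p)\rfloor$,*
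$$\frac cp\Big(n\ln D+\min\{n,\Delta^{D-1}\}\ln\frac1\delta\Big)\ \le\ N^*(n,D,p,\delta)\ \le\ n+\frac np\ln\frac{eD}\delta .$$
*In particular,*
$$N^*(n,D,p,\delta)=\Theta\Big(\frac np\ln\frac D\delta\Big)$$
*for all $D$ when $\delta$ is fixed, and uniformly in $\delta$ when $D\ge1+\log_\Delta n$.*

*Proof.* For the upper bound, run the learner of Theorem 1 with $p$ given, and cut it off at the stated budget. For the lower bound, Lemma 3 gives the term $n\ln D/p$ when $D\ge D_0$, and Lemma 4 gives it when $D<D_0$. Lemma 5 gives the other term. The larger of the two terms is at least half their sum. ∎

**Theorem 4.** *For all $n\ge2$, $\;0<p,\delta\le1/4$, and $\kappa\in(1,\infty]$,*
$$N^*_\kappa(n,p,\delta)=\Theta\!\left(\frac np\Big(1+\frac n{\ln\kappa}\Big)^{2}\ln\frac n\delta\right),$$
*with absolute implied constants. The upper bound is attained by non-adaptive queries and one linear program.*

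*Proof.* For the upper bound, let
$$\gamma=\frac1{\lceil1+4n/\ln\kappa\rceil},\qquad m=\Big\lceil\frac{12}{p\gamma^2}\ln\frac{2n(n+1)}\delta\Big\rceil .$$
Query each state $m$ times, and let $\hat P$ be the empirical chain. Zero entries of $P$ remain zero. For each nonzero entry, the multiplicative Chernoff bound gives
$$\Pr\big[\,|\hat P(s,t)-P(s,t)|>\tfrac\gamma2P(s,t)\,\big]\ \le\ 2e^{-mp\gamma^2/12}\ \le\ \frac\delta{n(n+1)}.$$
Since $\gamma\le1$, we have $1-\gamma/2\ge(1+\gamma)^{-1}$. So with probability at least $1-\delta$, Theorem 2 applies with $\rho=1+\gamma$. The optimum of (4) is then $\kappa$-tight, because $\rho^{4n}\le e^{4n\gamma}\le\kappa$. The budget $nm$ has the claimed order.

For the lower bound, Lemma 7 covers $\kappa\le2^{n/12}$, where $n/\ln\kappa\ge1$. For larger $\kappa$, we have $1+n/\ln\kappa\le19$. In that range it suffices to use $N^*_\kappa(n,p,\delta)\ge N^*(n,n,p,\delta)$ and Theorem 3, noting that $\Delta^{n-1}\ge n$. ∎

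Taking $\kappa=3$ gives a certificate of the quality guaranteed by ABM from $O(n^3\ln(n/\delta)/p)$ samples, whatever the value of $D$.

## 5 Where Exponential Cost Remains

ABM ask whether their exponential bound merely reflects a loose estimate of the hitting time. For the empirical hitting time it does not, so a sharper analysis of that certificate could not give the rates above.

**Proposition 1.** *Let $P$ be the lock with $n=D\ge2$ and all $q_i=p\le1/4$. Let $\hat P$ be the empirical chain from $m\le p^{1-2D}/432$ samples per state. With probability at least $1/160$, the function $h_{\hat P}$ is infinite somewhere or is not an RSM for $P$.*

*Proof.* We show that a typical overestimate of the last probability destroys the decrease there. Write $\hat q_i$ for the empirical forward probabilities. If $mp<1$, then $\hat q_0=0$ with probability $(1-p)^m\ge e^{-2}$, and $h_{\hat P}(0)$ is infinite. So assume $mp\ge1$.

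Let $Y=m(\hat q_{D-1}-p)$ and $\sigma^2=mp(1-p)\ge3/4$. Then $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sigma/\sqrt{20}$. The Paley–Zygmund inequality then gives $\Pr[Y\ge\sigma/9]\ge1/80$. The bound on $m$ ensures that $\sigma/9\ge2mp^D$.

Independently, $Z=\prod_{i<D-1}\hat q_i$ has mean $p^{D-1}$, so $Z\le2p^{D-1}$ with probability at least $1/2$. Hence $\hat q_{D-1}\ge p(1+Z)$ with probability at least $1/160$.

On this event, suppose $h_{\hat P}$ is finite, and put $g(i)=h_{\hat P}(0)-h_{\hat P}(i)$. Then $g(i+1)=(1+g(i))/\hat q_i$, so $g(D-1)\ge1/Z$. Consequently
$$p\,g(D)\ \le\ \frac{1+g(D-1)}{1+Z}\ \le\ g(D-1).$$
By (2), the true expected decrease at state $D-1$ is not positive. ∎

Now suppose the learner can only continue the current run or reset it to the initial state $s_0$. The usual lock argument shows that the distance *from* $s_0$ then becomes exponentially costly.

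**Proposition 2.** *Let $p,\delta\le1/4$ and $R\ge1$. Consider chains in $\mathcal M(n,D,p)$ whose non-target states are all reachable from $s_0$ within $R$ steps. With step-and-reset access, $(R+1)\lceil p^{-R-1}\ln(n/\delta)\rceil$ steps suffice to learn an RSM with probability $1-\delta$. At least $\frac14p^{-R}\ln\frac1{2\delta}$ steps are necessary, already for $n=R+2$ and $D=2$.*

*Proof.* For the upper bound, fix one edge out of each state that reduces $\mathrm{Dist}$. A run of length $R+1$ traverses any given one of these edges with probability at least $p^{R+1}$. After $\lceil p^{-R-1}\ln(n/\delta)\rceil$ runs, all $n$ have been seen with probability at least $1-\delta$. Apply Lemma 8 to the observed graph with $\theta=p/2$.

For the lower bound, take states $s_0,\dots,s_{R-1}$ and one hidden pair. For $j<R-1$, the state $s_j$ moves to $s_{j+1}$ with probability $p$. The state $s_{R-1}$ moves to each member of the pair with probability $p$. All remaining probability from these states goes to $\top$, so $D=2$.

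A learner with $N$ steps uses at most $N$ runs. Couple the two choices of exit so that each run agrees in both until it enters the pair. With probability at least $(1-2p^R)^N\ge e^{-4Np^R}$, no run enters it. The output is then the same for both choices, and is invalid for at least one. Hence $2\delta\ge e^{-4Np^R}$. ∎

## 6 Conclusion

Learning an RSM takes $\Theta(n\log D/p_{\min})$ samples at fixed confidence, which answers the question of ABM. For certificates that also bound the hitting time, Theorem 4 gives the optimal rate at every approximation factor and every confidence. Two refinements remain open. One is the exact dependence on $\delta$ in Theorem 3 when $D<1+\log_\Delta n$ and $\delta$ is very small. The other is how much a small $D$ reduces the cost of tight certificates.
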